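\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Functional linear regression with derivatives:\\
a corrected prediction bound with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mas and Pumo (2006) state that their doubly penalized predictor has mean
square error $O(\beta^2/\alpha^2)+O(1/(\alpha^2\beta^2n))$. We show that this
statement is false, because a bias term is missing. With that term restored,
we prove the expansion under the original assumptions, with a smaller
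stochastic remainder, from one variance computation and the Cauchy--Schwarz
inequality. Outside a one-dimensional family of regression functions, the
uncorrected bound fails whenever it tends to zero. With equal penalties,
however, the same predictor attains the rate $n^{-1/2}$, which is faster than
every rate originally announced.
\end{abstract}

\section{Introduction}

When the data are smooth curves, their derivatives are available as further
explanatory variables. Starting from the functional linear model of Ramsay and
Dalzell (1991), Mas and Pumo (2006), referred to as MP below, regress a real
response on a curve and its derivative together. Their estimates depend on two
penalties $\alpha=\alpha_n$ and $\beta=\beta_n$, a device they had introduced
for autoregressive processes in Mas and Pumo (2005). The main result of MP,
Theorem~3, asserts that under assumptions \textbf{A1}--\textbf{A4}, recalled
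below, the predictor $\widehat y_{n+1}$ and the conditional mean $y^*_{n+1}$
satisfy
\begin{equation}
\E(\widehat y_{n+1}-y^*_{n+1})^2=O(\rho_n),\qquad
\rho_n=\frac{\beta^2}{\alpha^2}+\frac{1}{\alpha^2\beta^2n}.
\label{claim}
\end{equation}
All our references to MP concern the arXiv text. We know of no other proof of
(\ref{claim}) and of no earlier correction.

Our aim was a simpler proof of (\ref{claim}). \textbf{As stated, (\ref{claim})
is false, so what we prove is a corrected version of it.} One observation
gives both the simplification and the counterexample. Each of the two
estimates of MP is a coordinate of an ordinary ridge estimate, but they come
from two different ridge regressions. When $\beta/\alpha\to0$, the first
regression puts all the signal on the curve and the second puts as much as it
can on the derivative. Adding the two can therefore count the signal twice.

The tools are classical. The link with ridge regression is block elimination,
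as in Frisch and Waugh (1933). The system with equal penalties already occurs
as an intermediate step in Mas and Pumo (2005, Section~5). The identity behind
our variance bound is the one used by Smale and Zhou (2007). For equal
penalties we reproduce a known leave-one-out argument, for which we refer to
Zhang (2003) and to Mourtada and Rosasco (2022). No result of these papers is
used without proof.

Sections 2 to 5 recall the setting. The results are stated in Section~6 and
illustrated by an explicit counterexample in Section~7. The proofs are
gathered in Section~8.

\section{Spaces and operators}

Let $L=L^2[0,1]$, and let $W$ be the Sobolev space of absolutely continuous
functions on $[0,1]$ with derivative in $L$. Its scalar product is
\[
\ip{u}{v}_W=\ip{u}{v}_L+\ip{u'}{v'}_L .
\]
The map $Du=u'$ sends $W$ onto $L$ and has norm at most one. Its adjoint is
$D^*$, and $\mathbf 1$ denotes the constant function. We write $u\otimes v$
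for the operator $h\mapsto\ip{u}{h}v$, and $\|U\|_2=(\E U^2)^{1/2}$ for a real
random variable $U$. The indices $W$ and $L$ are omitted when the space is
clear. We shall use the fact that a bounded selfadjoint operator $T\geq cI$,
with $c>0$, has an inverse of norm at most $1/c$.

\section{The model}

The observations $(y_i,X_i)$ are independent copies of a centered couple
$(y,X)$ with values in $\mathbb R\times W$, such that
\begin{equation}
y=y^*+\varepsilon,\qquad y^*=\ip{\phi}{X}_W+\ip{\psi}{X'}_L .
\label{model}
\end{equation}
Here $\phi\in W$, $\psi\in L$, $\E(\varepsilon\mid X)=0$ and
$\E\varepsilon^2=\sigma^2<\infty$. The first assumption of MP is
\[
\mathbf{A1}:\quad \|X\|_W<M\quad a.s.
\]
It implies $\|X'\|_L<M$ almost surely.

\section{Estimation procedure}

\subsection{The moment equations}

Set $\Gamma=\E(X\otimes X)$, $\Gamma'=\E(X'\otimes X)$ and
$\Gamma''=\E(X'\otimes X')$, and also $\delta=\E(yX)$ and $\delta'=\E(yX')$.
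Model (\ref{model}) gives
\begin{equation}
\delta=\Gamma\phi+\Gamma'\psi,\qquad
\delta'=\Gamma'^*\phi+\Gamma''\psi .
\label{moments}
\end{equation}
An index $n$ on any of these five objects means that the expectation is
replaced by the average over the first $n$ observations. (MP print $\delta_n$
as an average of $n-1$ terms. Our theorems hold under either convention, see
Remark~\ref{convention}.)

\subsection{Identifiability}

With $\theta=\phi+D^*\psi$ we have $y^*=\ip{\theta}{X}_W$. The next two
assumptions of MP read
\[
\mathbf{A2}:\quad \mathrm{Ker}\,\Gamma=\mathrm{Ker}\,\Gamma''=\{0\},
\qquad\qquad \mathbf{A3}:\quad\theta\neq0 .
\]
Under \textbf{A2}, the equation $\delta=\Gamma\theta$ determines $\theta$.
Contrary to Proposition~1 of MP, the couple $(\phi,\psi)$ is never
identifiable, since $(\phi-D^*g,\psi+g)$ produces the same observations for
every $g\in L$.

\section{Definition of the estimates}

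Throughout, $\alpha$ and $\beta$ are sequences in $(0,1]$ that tend to zero.
Put
\begin{align*}
S_\phi&=\Gamma-\Gamma'(\Gamma''+\alpha I)^{-1}\Gamma'^*,&
u_\phi&=\delta-\Gamma'(\Gamma''+\alpha I)^{-1}\delta',\\
S_\psi&=\Gamma''-\Gamma'^*(\Gamma+\alpha I)^{-1}\Gamma',&
u_\psi&=\delta'-\Gamma'^*(\Gamma+\alpha I)^{-1}\delta .
\end{align*}
The same formulas with empirical moments define $S_{n,\phi}$, $S_{n,\psi}$,
$u_{n,\phi}$ and $u_{n,\psi}$. All four operators are nonnegative, by Fact~1
in Section~8.

\begin{definition}
The estimates and the predictor of MP are
\begin{gather*}
\widehat\phi_n=(S_{n,\phi}+\beta I)^{-1}u_{n,\phi},\qquad
\widehat\psi_n=(S_{n,\psi}+\beta I)^{-1}u_{n,\psi},\\
\widehat y_{n+1}=\ip{\widehat\phi_n}{X_{n+1}}_W
+\ip{\widehat\psi_n}{X'_{n+1}}_L .
\end{gather*}
\end{definition}

\section{Main results and comments}

The last assumption of MP is the regularity condition
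\[
\mathbf{A4}:\quad \|\Gamma^{-1/2}\phi\|_W<\infty,\qquad
\|(\Gamma'')^{-1/2}\psi\|_L<\infty .
\]
Each parameter leaks into the estimate of the other. The two leaks are the
nonrandom functions
\begin{align*}
b_\phi&=\alpha(S_\phi+\beta I)^{-1}\Gamma'(\Gamma''+\alpha I)^{-1}\psi,\\
b_\psi&=\alpha(S_\psi+\beta I)^{-1}\Gamma'^*(\Gamma+\alpha I)^{-1}\phi,
\end{align*}
and their contribution to the prediction is
\[
b_{n+1}=\ip{b_\phi}{X_{n+1}}_W+\ip{b_\psi}{X'_{n+1}}_L .
\]
The corrected form of (\ref{claim}) is the following.

\begin{theorem}\label{main}
Under \textbf{A1}, \textbf{A2} and \textbf{A4},
\[
\E(\widehat y_{n+1}-y^*_{n+1}-b_{n+1})^2
=O\Big(\frac{\beta^2}{\alpha^2}\Big)
+O\Big(\frac{1}{\min(\alpha,\beta)^2\,n}\Big).
\]
\end{theorem}

Since $\min(\alpha,\beta)\geq\alpha\beta$, the right-hand side is $O(\rho_n)$.
Under these assumptions, (\ref{claim}) therefore holds if and only if
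$\E b_{n+1}^2=O(\rho_n)$.

\begin{remark}
The term $b_{n+1}$ is lost in Section~8.2 of MP, just before their display
(21), where $\phi=S_\phi^{-1}u_\phi$ is asserted. Substituting (\ref{moments})
into the definition of $u_\phi$ gives instead
\begin{equation}
u_\phi=S_\phi\phi+\alpha\Gamma'(\Gamma''+\alpha I)^{-1}\psi .
\label{leak}
\end{equation}
The analogous cross term does appear in display (22) of Mas and Pumo (2005).
The two propositions and five lemmas in the proof of MP serve to bound the
remainder in Theorem~\ref{main}. We replace them with two lemmas of a few
lines each, which need no Schmidt decomposition, no perturbation of inverses
and no rate of convergence for empirical operators.
\end{remark}

The next result shows that the correction cannot be dropped. Let
\[
\Delta=\min_{c\in\mathbb R}\|\Gamma^{1/2}(\theta-c\mathbf 1)\|_W .
\]
Under \textbf{A2} the operator $\Gamma^{1/2}$ is one to one. Hence $\Delta>0$
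unless $\theta$ is constant, that is, unless $y^*$ is a multiple of
$\int_0^1X$.

\begin{theorem}\label{failure}
Assume \textbf{A1}, and let $n\to\infty$ along a subsequence on which
$\beta/\alpha\to0$ and $n\beta^2\to\infty$.
\begin{enumerate}
\item[(i)] If $\int_0^1\phi=0$, then $\E(\widehat y_{n+1}-2y^*_{n+1})^2\to0$.
\item[(ii)] In every case,
$\liminf\E(\widehat y_{n+1}-y^*_{n+1})^2\geq\Delta^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{dichotomy}
Assume \textbf{A1} and \textbf{A2}, and suppose that $\theta$ is not constant.
Then (\ref{claim}) holds if and only if $\liminf\rho_n>0$.
\end{corollary}

The announced accuracy can still be reached by the same predictor, provided
that the two penalties are equal.

\begin{theorem}\label{repair}
Assume \textbf{A1}. If both penalties equal $\lambda=\lambda_n\geq1/n$, then
\[
\E(\widehat y_{n+1}-y^*_{n+1})^2=O(\lambda)+O\Big(\frac1{n\lambda}\Big).
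\]
In particular, $\lambda=n^{-1/2}$ gives the rate $n^{-1/2}$.
\end{theorem}

\begin{remark}
For all sequences $\alpha,\beta$ tending to zero we have
$\rho_n\geq2/(\alpha^2\sqrt n)$, so $n^{-1/2}=o(\rho_n)$. The single choice
$\lambda=n^{-1/2}$ thus improves on every rate promised by (\ref{claim}),
including that of Corollary~5 in MP, and it requires none of
\textbf{A2}--\textbf{A4}.
\end{remark}

\section{An explicit counterexample}

Let $(e_k)_{k\geq0}$ be an orthonormal basis of $W$ with $e_0=\mathbf 1$, and
let $(\xi_k)_{k\geq0}$ be independent symmetric signs. Take
\[
X=\sum_{k\geq0}2^{-k}\xi_ke_k,\qquad \phi=e_1,\qquad\psi=0,
\]
with any centered, square integrable noise independent of $X$.

We have $\|X\|_W^2=4/3$, which gives \textbf{A1}. Next,
$\Gamma e_k=4^{-k}e_k$ and $\ip{\Gamma''g}{g}=\|\Gamma^{1/2}D^*g\|^2$. Since
$D$ is onto, $D^*$ is one to one, and \textbf{A2} follows. Finally
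$\theta=e_1$ and $\Gamma^{-1/2}\phi=2e_1$, so \textbf{A3} and \textbf{A4}
hold.

Choose $\beta=n^{-1/4}$, as MP recommend, and $\alpha=n^{-1/8}$. Then
(\ref{claim}) announces an error $O(n^{-1/4})$. But
$\int_0^1\phi=\ip{e_1}{e_0}_W=0$ and $y^*=\xi_1/2$, so
Theorem~\ref{failure}(i) gives
\[
\E(\widehat y_{n+1}-y^*_{n+1})^2\longrightarrow\E(y^*)^2=\frac14 .
\]

This does not conflict with the spectrometric study in MP. The penalties
selected there by cross-validation, $\alpha=0.07$ and $\beta=0.15$, do not
have a small ratio $\beta/\alpha$.

\section{Proofs}

From now on $(y,X)$ stands for the new observation $(y_{n+1},X_{n+1})$, and we
drop the index $n+1$ from $\widehat y$, $y^*$ and $b$. We set
$\gamma=\min(\alpha,\beta)$. The population versions of the estimates and of
the predictor are
\[
\bar\phi=(S_\phi+\beta I)^{-1}u_\phi,\qquad
\bar\psi=(S_\psi+\beta I)^{-1}u_\psi,\qquad
\bar y=\ip{\bar\phi}{X}+\ip{\bar\psi}{X'} .
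\]

\subsection{Preliminary facts}

In the Hilbert space $W\times L$ let $Z=(X,X')$, so that $\|Z\|^2\leq2M^2$.
Put
\[
G=\E(Z\otimes Z)=\begin{pmatrix}\Gamma&\Gamma'\\ \Gamma'^*&\Gamma''\end{pmatrix},
\qquad d=\E(yZ)=(\delta,\delta'),
\]
with empirical versions $G_n$ and $d_n$. Given $p,q>0$, let $P(f,g)=(pf,qg)$
and define the ridge solutions
\[
h_{p,q}=(G+P)^{-1}d,\qquad \widehat h_{p,q}=(G_n+P)^{-1}d_n .
\]

\textbf{Fact 1}: For $f\in W$ and $g=-(\Gamma''+\alpha I)^{-1}\Gamma'^*f$,
\begin{equation}
\ip{S_\phi f}{f}=\|\ip{f}{X}+\ip{g}{X'}\|_2^2+\alpha\|g\|^2 .
\label{schur}
\end{equation}
Indeed, the right-hand side equals
\[
\ip{\Gamma f}{f}+2\ip{\Gamma'^*f}{g}+\ip{(\Gamma''+\alpha I)g}{g}
=\ip{\Gamma f}{f}+\ip{\Gamma'^*f}{g}.
\]
In particular $S_\phi\geq0$. Exchanging the roles of $X$ and $X'$ gives the
same identity for $S_\psi$. Both computations remain valid with empirical
averages.

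\medskip
\textbf{Fact 2}: The function $\bar\phi$ is the first coordinate of
$h_{\beta,\alpha}$, and $\bar\psi$ is the second coordinate of
$h_{\alpha,\beta}$. Indeed $(f,g)=h_{\beta,\alpha}$ solves
\[
(\Gamma+\beta I)f+\Gamma'g=\delta,\qquad
\Gamma'^*f+(\Gamma''+\alpha I)g=\delta',
\]
and eliminating $g$ leaves $(S_\phi+\beta I)f=u_\phi$. The case of $\bar\psi$
is symmetric. In the same way, $\widehat\phi_n$ is the first coordinate of
$\widehat h_{\beta,\alpha}$, and $\widehat\psi_n$ is the second coordinate of
$\widehat h_{\alpha,\beta}$.

\medskip
\textbf{Fact 3}: The vector $h_{p,q}$ minimizes the quadratic function
\[
h\mapsto\E(y-\ip{h}{Z})^2+\ip{Ph}{h}=\E y^2-2\ip{d}{h}+\ip{(G+P)h}{h}.
\]
Let $r=y-\ip{h_{p,q}}{Z}$ be its residual. Comparison with $h=0$, and the
definition of $h_{p,q}$, give respectively
\begin{equation}
\E r^2\leq\E y^2,\qquad \E(rZ)=d-Gh_{p,q}=Ph_{p,q}.
\label{residual}
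\end{equation}

\subsection{Outline of the proof of Theorem \ref{main}}

By (\ref{leak}) and its counterpart for $u_\psi$,
\[
\bar\phi=\phi+b_\phi-c_\phi,\qquad \bar\psi=\psi+b_\psi-c_\psi,
\]
where $c_\phi=\beta(S_\phi+\beta I)^{-1}\phi$ and
$c_\psi=\beta(S_\psi+\beta I)^{-1}\psi$. Hence
\begin{equation}
\widehat y-y^*-b=(\widehat y-\bar y)-\ip{c_\phi}{X}-\ip{c_\psi}{X'} .
\label{decomp}
\end{equation}
Lemma~\ref{variance} bounds the first term, and Lemma~\ref{bias} the other
two.

\subsection{Proof of the main Theorem}

\begin{lemma}\label{variance}
Under \textbf{A1},
$\|\widehat y-\bar y\|_2\leq 3M^2\|y\|_2/(\gamma\sqrt n)$.
\end{lemma}

\begin{proof}
Let $(p,q)$ be $(\beta,\alpha)$ or $(\alpha,\beta)$, and put
$r_i=y_i-\ip{h_{p,q}}{Z_i}$. By (\ref{residual}),
\[
(G_n+P)(\widehat h_{p,q}-h_{p,q})=d_n-G_nh_{p,q}-Ph_{p,q}
=\frac1n\sum_{i=1}^n\big(r_iZ_i-\E(rZ)\big).
\]
The summands are independent and centered, and $G_n+P\geq\gamma I$. Therefore
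\[
\E\|\widehat h_{p,q}-h_{p,q}\|^2\leq\frac{\E\|rZ\|^2}{n\gamma^2}
\leq\frac{2M^2\,\E y^2}{n\gamma^2}.
\]
By Fact~2, the same bound holds for $\E\|\widehat\phi_n-\bar\phi\|^2$ and for
$\E\|\widehat\psi_n-\bar\psi\|^2$. We conclude with
$|\widehat y-\bar y|\leq M\|\widehat\phi_n-\bar\phi\|
+M\|\widehat\psi_n-\bar\psi\|$ and $2\sqrt2\leq3$.
\end{proof}

The second lemma plays the part of Lemma~14 in MP.

\begin{lemma}\label{bias}
Let $\kappa=1+M^2/\alpha$. Under \textbf{A1}, \textbf{A2} and \textbf{A4},
\[
\|\ip{c_\phi}{X}\|_2\leq\kappa\beta\|\Gamma^{-1/2}\phi\|,\qquad
\|\ip{c_\psi}{X'}\|_2\leq\kappa\beta\|(\Gamma'')^{-1/2}\psi\| .
\]
\end{lemma}

\begin{proof}
Take $f=c_\phi$, and $g$ as in Fact~1. The triangle inequality gives
\[
\|\Gamma^{1/2}f\|=\|\ip{f}{X}\|_2\leq\|\ip{f}{X}+\ip{g}{X'}\|_2+M\|g\| .
\]
By the Cauchy--Schwarz inequality and (\ref{schur}), the square of the
right-hand side is at most $\kappa\ip{S_\phi f}{f}$. Since
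$(S_\phi+\beta I)f=\beta\phi$, we get
\[
\|\Gamma^{1/2}f\|^2\leq\kappa\ip{(S_\phi+\beta I)f}{f}
=\kappa\beta\ip{\phi}{f}
\leq\kappa\beta\|\Gamma^{-1/2}\phi\|\,\|\Gamma^{1/2}f\| .
\]
This is the first bound. The argument used no relation between $X$ and $X'$,
so exchanging them gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Insert the two lemmas in (\ref{decomp}). As
$\kappa\beta\leq(1+M^2)\beta/\alpha$,
\[
\|\widehat y-y^*-b\|_2\leq
(1+M^2)\big(\|\Gamma^{-1/2}\phi\|+\|(\Gamma'')^{-1/2}\psi\|\big)\frac\beta\alpha
+\frac{3M^2\|y\|_2}{\gamma\sqrt n}.
\]
Squaring gives the result.
\end{proof}

\subsection{Proofs of the other results}

\begin{proof}[Proof of Theorem \ref{failure}]
Along the subsequence, $\gamma=\beta$ for large $n$. Hence
$\|\widehat y-\bar y\|_2\to0$ by Lemma~\ref{variance}, and it suffices to
study $\bar y$.

Let $(f,g)=h_{p,q}$, and let $(f_0,g_0)$ be any couple such that
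$y^*=\ip{f_0}{X}+\ip{g_0}{X'}$. Since
$\E(y-\ip{h}{Z})^2=\sigma^2+\|y^*-\ip{h}{Z}\|_2^2$ for every $h$, Fact~3 gives
\begin{equation}
\|y^*-\ip{f}{X}-\ip{g}{X'}\|_2^2+p\|f\|^2+q\|g\|^2
\leq p\|f_0\|^2+q\|g_0\|^2 .
\label{energy}
\end{equation}
Take first $(p,q)=(\beta,\alpha)$ and $(f_0,g_0)=(\theta,0)$. Then
$f=\bar\phi$, the first norm in (\ref{energy}) is at most
$\sqrt\beta\,\|\theta\|$, and $\|g\|\leq\sqrt{\beta/\alpha}\,\|\theta\|$. We
obtain
\begin{equation}
\|\bar\phi\|\leq\|\theta\|,\qquad
\|y^*-\ip{\bar\phi}{X}\|_2
\leq\big(\sqrt\beta+M\sqrt{\beta/\alpha}\,\big)\|\theta\| .
\label{firsthalf}
\end{equation}
So the first half of the predictor already converges to $y^*$.

(i) If $\int_0^1\phi=0$, the primitive $\Phi(t)=\int_0^t\phi$ vanishes at $0$
and at $1$. Integration by parts gives $y^*=\ip{g_0}{X'}_L$ with
$g_0=\phi'-\Phi+\psi$. Apply (\ref{energy}) with $(p,q)=(\alpha,\beta)$ and
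the couple $(0,g_0)$. Exactly as above,
\[
\|y^*-\ip{\bar\psi}{X'}\|_2
\leq\big(\sqrt\beta+M\sqrt{\beta/\alpha}\,\big)\|g_0\| .
\]
Together with (\ref{firsthalf}), this yields $\|\bar y-2y^*\|_2\to0$.

(ii) Write $h_{\alpha,\beta}=(f,\bar\psi)$ and apply (\ref{energy}) with the
couple $(\theta,0)$:
\begin{equation}
\begin{gathered}
\|\ip{\theta-f}{X}-\ip{\bar\psi}{X'}\|_2\leq\sqrt\alpha\,\|\theta\|,\\
\|f\|\leq\|\theta\|,\qquad
\|\bar\psi\|\leq\sqrt{\alpha/\beta}\,\|\theta\| .
\end{gathered}
\label{secondhalf}
\end{equation}
By (\ref{residual}), $\alpha f=\E(rX)$ and $\beta\bar\psi=\E(rX')$. Since $D$
is bounded, it follows that $\alpha f'=\beta\bar\psi$, and so
$\|f'\|_L\leq\sqrt{\beta/\alpha}\,\|\theta\|\to0$. As
$|f(t)-f(0)|\leq\|f'\|_L$ for all $t$, we get
$\|f-f(0)\mathbf 1\|_W\to0$. Using (\ref{firsthalf}) and then
(\ref{secondhalf}),
\[
\|\bar y-y^*\|_2=\|\ip{\bar\psi}{X'}\|_2+o(1)
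=\|\ip{\theta-f(0)\mathbf 1}{X}\|_2+o(1).
\]
The last norm is at least $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dichotomy}]
If $\rho_n\to0$ along a subsequence, then $\beta/\alpha\to0$ and
$n\beta^2\to\infty$ along it. Since $\Delta>0$, Theorem~\ref{failure}(ii)
rules out (\ref{claim}).

Conversely, (\ref{firsthalf}) and (\ref{secondhalf}) hold for all values of
the penalties, and they give
$\|\bar y-y^*\|_2\leq(2M+\sqrt\alpha)\|\theta\|$. By Lemma~\ref{variance},
$\E(\widehat y-y^*)^2=O(1+\rho_n)$. This is $O(\rho_n)$ when
$\liminf\rho_n>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repair}]
By Fact~2, $(\widehat\phi_n,\widehat\psi_n)$ is now the single ridge estimate
$\widehat h=\widehat h_{\lambda,\lambda}$. With $T=n(G_n+\lambda I)$ it
satisfies $T\widehat h=nd_n$. Let $\widetilde h$ minimize
\[
\sum_{i=1}^{n+1}(y_i-\ip{h}{Z_i})^2+n\lambda\|h\|^2,
\]
and put $\widetilde r_i=y_i-\ip{\widetilde h}{Z_i}$. The normal equation for
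$\widetilde h$ is $T\widetilde h=nd_n+\widetilde r_{n+1}Z$, where $Z=Z_{n+1}$.
Thus $\widetilde h-\widehat h=\widetilde r_{n+1}T^{-1}Z$, and
\[
|y-\widehat y|=\big(1+\ip{T^{-1}Z}{Z}\big)|\widetilde r_{n+1}|
\leq\Big(1+\frac{2M^2}{n\lambda}\Big)|\widetilde r_{n+1}| .
\]
By symmetry, the $n+1$ residuals have the same law. Comparing $\widetilde h$
with $h=(\theta,0)$ therefore gives
\[
\E\,\widetilde r_{n+1}^{\,2}=\frac1{n+1}\,\E\sum_{i=1}^{n+1}\widetilde r_i^{\,2}
\leq\sigma^2+\lambda\|\theta\|^2 .
\]
Since $\E(y-\widehat y)^2=\sigma^2+\E(\widehat y-y^*)^2$, we conclude that
\[
\E(\widehat y-y^*)^2\leq
\Big(1+\frac{2M^2}{n\lambda}\Big)^2\big(\sigma^2+\lambda\|\theta\|^2\big)-\sigma^2 .
\]
For $n\lambda\geq1$ this is $O(\lambda)+O(1/(n\lambda))$.
\end{proof}

\begin{remark}\label{convention}
Suppose that $\delta_n$, $\delta_n'$ or both are averaged over $n-1$
observations. The difference $d_n-d_{n-1}=(y_nZ_n-d_{n-1})/n$ has root mean
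square norm $O(1/n)$, and $(G_n+P)^{-1}$ has norm at most $1/\gamma$. The
elimination in Fact~2 is valid for any right-hand side, so $\widehat y$ moves
by $O(1/(n\gamma))$ in the norm $\|\cdot\|_2$. This leaves
Theorems~\ref{main}, \ref{failure} and \ref{repair} and
Corollary~\ref{dichotomy} unchanged.
\end{remark}

\end{document}
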